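\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\KK{\mathcal{K}}
\def\WW{\mathcal{W}}
\def\e{\varepsilon}

\begin{document}

\title{Sharp bounds for the size of the Markov state of linear conditional McKean-Vlasov jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agram and \O ksendal make a conditional McKean-Vlasov jump diffusion Markovian by adding its conditional law to the state. We determine how far this law can be compressed in one-dimensional linear models of the kind they solve. In these models the private noise is a square integrable L\'evy process with a nonzero Brownian part, multiplied by the conditional mean.

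Let $H(\e)$ be the logarithm of the number of measures needed to approximate the conditional law within $\e$ in total variation, with a fixed probability. Put $\ell=\log(1/\e)$. Without jumps, $H(\e)\le 2\ell+O(1)$. With jumps we prove:
\begin{itemize}
\item For bounded jumps, $H(\e)\sim\kappa\ell^2/\log\ell$, where $\kappa=\frac12$ if the L\'evy measure is symmetric and $\kappa=1$ otherwise. A continuous statistic of the common noise with uniform accuracy $\e$ needs $(2\kappa+o(1))\ell/\log\ell$ coordinates, and the conditional cumulants attain this.
\item For general square integrable jumps, $H(\e)=O(\e^{-2/5})$, and no smaller exponent holds for this class.
\end{itemize}
\end{abstract}

\textbf{Keywords:} Jump diffusion; common noise; conditional McKean-Vlasov equation; stochastic Fokker-Planck equation; finite-dimensional reduction; quantization.

\section{Introduction}
The coefficients of a conditional McKean-Vlasov jump diffusion $X$ involve the law $\mu_t$ of $X(t)$ given a common noise. Agram \& \O ksendal \cite{AO} derive a stochastic Fokker-Planck equation for $\mu_t$ and use the pair $(X(t),\mu_t)$ as a Markov state for optimal control. This state is infinite-dimensional. In their two worked examples, however, the coefficients depend on $\mu_t$ only through its mean. If the jumps are removed, then $\mu_t$ is Gaussian and two numbers describe it. We ask how far the state can be reduced in these examples when the jumps are kept.

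Control with common noise and no jumps, including the linear-quadratic case, is treated by Pham \& Wei \cite{PW}. In filtering theory, Hazewinkel et al \cite{HMS} and Chaleyat-Maurel \& Michel \cite{CM} proved that certain conditional laws have no exact finite-dimensional description. These theorems give no rate for approximate descriptions. Brigo \& Pistone \cite{BP} reduce measure-valued equations by projection, and Agram et al \cite{AHR} prove a neural approximation theorem for conditional laws under common noise. Dereich \cite{D} found the quantization complexity of diffusion paths, which is of order $\e^{-2}$. He \& Yuan \cite{HY} obtain lower bounds for adapted quantization from diffusions having many well separated conditional laws. Occupation measures, which are central below, are used as Markov states by Tissot-Daguette \cite{TD}.

The nearest quantitative results concern Gaussian mixtures. Ghosal \& van der Vaart \cite{GV} bound their entropy by matching moments, Wu \& Yang \cite{WY} compare mixtures through Hermite expansions, and Ma et al \cite{MWY} determine how many components an approximation needs. Our upper bounds for bounded jumps follow the same idea. The order $\ell^2/\log\ell$ itself goes back to the entropy of entire functions in Kolmogorov \& Tikhomirov \cite{KT}. Those results are about whole classes of functions. A lower bound for $\mu_t$ must show that a single Brownian motion spreads the solution of one fixed equation over such a class.

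We obtain the following, for the one-dimensional models of Section 2 and with $\ell=\log(1/\e)$:
\begin{itemize}
\item For every nonzero L\'evy measure with bounded support we find the memory and the dimension needed for accuracy $\e$, with their leading constants (Theorem \ref{T1}). The constants depend only on whether the measure is symmetric. The first conditional cumulants form an asymptotically optimal state.
\item The lower bounds $\ell^2/\log\ell$ and $\ell/\log\ell$ hold, with smaller constants, for every nonzero L\'evy measure with an exponential moment. For Gaussian jumps the true orders are $\ell^2$ and $\ell$ (Theorem \ref{T3}).
\item Under the second moment condition of \cite{AO} alone, the memory can grow like a power of $1/\e$. The supremum of the possible exponents is $2/5$ (Theorem \ref{T2}).
\end{itemize}
We know of no earlier matching upper and lower bounds of this kind for a stochastic Fokker-Planck equation with jumps. The lower bounds rest on a density estimate for the first $n$ moments of a Brownian occupation measure, and on a small ball estimate obtained by reflecting Brownian bridges.

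Section 2 introduces the model and the two measures of size. Section 3 studies the moments of the occupation measure. Light-tailed jumps are treated in Section 4 and square integrable jumps in Section 5. Section 6 contains examples, Section 7 a summary, and the Appendix a lemma on odd moments.

\section{Preliminaries}
We write $\|\mu\|=|\mu|(\RR)$ for the total variation norm, $\|f\|_1$ for the norm in $L^1(\RR)$, and $\widehat\mu(y)=\int e^{-ixy}\mu(dx)$. A time $T>0$ is fixed.

\subsection{The state equation and its conditional law}
Let $B_1,B_2$ be Brownian motions and $\widetilde N$ a compensated Poisson random measure with L\'evy measure $\nu$, all independent. The common noise is $B_1$, with filtration $\mathcal F^{(1)}_t$. The private noise is
\[
Z(t)=\sigma B_2(t)+\int_0^t\!\!\int_\RR\zeta\,\widetilde N(ds,d\zeta),\qquad\text{where }\sigma>0,\quad\int\zeta^2\nu(d\zeta)<\infty .
\]
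Thus $\EE[e^{-iyZ(t)}]=e^{-t\psi(y)}$ with
\[
\psi(y)=\tfrac12\sigma^2y^2+\int(1-e^{-iy\zeta}-iy\zeta)\,\nu(d\zeta).
\]
The cumulants of $Z(1)$ are $c_2=\sigma^2+\int\zeta^2\nu(d\zeta)$ and, when they exist, $c_j=\int\zeta^j\nu(d\zeta)$ for $j\ge3$. Note that $|\psi(y)|\le c_2y^2/2$.

Let $\Gamma:\RR\to\RR$ be smooth with $\Gamma'>0$. Let $\alpha$ be $\mathcal F^{(1)}_t$-progressive with $\int_0^T\alpha^2ds<\infty$ a.s. Put
\[
U(t)=B_1(t)+\int_0^t\alpha(s)ds,\qquad M(t)=\Gamma(U(t)),
\]
and assume $\sup_{t\le T}\EE[M(t)^2]<\infty$. For a continuous deterministic function $k$ we consider
\begin{equation}\label{state}
dX(t)=dM(t)-k(t)\big(X(t)-M(t)\big)dt+M(t)\,dZ(t),\qquad X(0)=M(0).
\end{equation}
By Lemma \ref{law} below, $M$ is the conditional mean of $X$. Section 6 shows how the examples of \cite{AO} take this form.

Let $C_0[0,T]$ be the space of continuous paths starting at $0$, with the uniform norm. For $w\in C_0[0,T]$ define
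\[
G(s,u)=e^{-\int_s^Tk(r)dr}\,\Gamma(u),\qquad Y^w(s)=G(s,w(s)),\qquad O^w=\int_0^T\delta_{Y^w(s)}\,ds .
\]
For $m\in\RR$ and a finite positive measure $O$ with compact support, put $O_j=\int x^jO(dx)$, and let $\pi(m,O)$ be the infinitely divisible law with Fourier transform
\begin{equation}\label{pi}
\exp\Big(-iym-\int\psi(xy)\,O(dx)\Big).
\end{equation}
We call $(\Gamma(w(T)),O^w)$ the \emph{pair} of $w$ and write $\mu^w=\pi(\Gamma(w(T)),O^w)$.

\begin{lemma}\label{law}
We have $\EE[X(t)|\mathcal F_t^{(1)}]=M(t)$, and $\mu_T:=\mathcal L(X(T)|\mathcal F^{(1)}_T)=\mu^U$ a.s.
\end{lemma}
\dproof
Solving \eqref{state} gives $X(t)=M(t)+\int_0^te^{-\int_s^tk}M(s)dZ(s)$. Given $B_1$, the integrand is deterministic and $Z$ is still a centred L\'evy process with exponent $\psi$. Both claims follow.
\fproof

\subsection{Two measures of size}
\begin{definition}
For $p\in(0,1)$, the \emph{memory} $H_p(\e)$ is the logarithm of the least $n$ for which there are probability measures $\lambda_1,\dots,\lambda_n$ with
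\[
\PP\big(\min_i\|\mu_T-\lambda_i\|\le\e\big)\ge p .
\]
\end{definition}

\begin{definition}
Fix any nonempty bounded open set $\WW\subset C_0[0,T]$ on which $O_2^w$ is bounded away from zero. The \emph{dimension} $d(\e)$ is the least $d$ for which there are a continuous map $\Xi:\WW\to\RR^d$ and an arbitrary map $\Theta$ from $\RR^d$ to the probability measures such that
\[
\|\mu^w-\Theta(\Xi(w))\|\le\e\quad\text{for all }w\in\WW .
\]
\end{definition}
The first notion allows any method of encoding, and failure with probability $1-p$. The second is a version of the nonlinear width of DeVore et al \cite{DHM}. Neither requires the reduced state to be Markovian, so lower bounds for them apply in particular to Markovian reductions.

The law of $U$ is absolutely continuous with respect to Wiener measure, because $\int_0^T\alpha^2ds<\infty$ a.s.\ (Theorem 7.4 in \cite{LS}). Hence $H_p$ lies between the quantities $H_{p'}$ and $H_{p''}$ for Brownian motion, where $p',p''\in(0,1)$ do not depend on $\e$. Our statements hold for every $p$. So in the proofs we take $U=W$, a Brownian motion, and write $Y=Y^W$.

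Throughout, $\ell=\log(1/\e)$ and $\e\to0$. Positive constants $c,C$ may change from line to line. They may depend on the model, on $p$ and $\WW$, and on fixed auxiliary parameters, but not on $\e$ or on the running indices.

\subsection{A stability estimate}
For $A\ge1$ let $\KK_A$ be the convex set of pairs $(m,O)$ such that $|m|\le A$, $O$ has mass $T$ and support in $[-A,A]$, and $O_2\ge1/A$. The pairs of all $w\in\WW$ lie in one set $\KK_A$. The pair of $W$ lies in $\KK_A$ with probability tending to $1$ as $A\to\infty$.

Let $g$ be the centred Gaussian density with variance $\sigma^2/A$. Define a continuous map $F:\RR\to L^1(\RR)$ by
\begin{equation}\label{F}
F(x)=\tfrac12\sigma^2x^2g''+\int\big\{g(\cdot-x\zeta)-g+x\zeta g'\big\}\nu(d\zeta).
\end{equation}
The integrand has norm at most $\frac12x^2\zeta^2\|g''\|_1$, and $F(x)$ has Fourier transform $-\psi(xy)\widehat g(y)$. Given two pairs, we abbreviate $\pi=\pi(m,O)$ and $\pi'=\pi(m',O')$.

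\begin{lemma}\label{stab}
For any two pairs in $\KK_A$,
\[
\|\pi-\pi'\|\le\|g'\|_1|m-m'|+\Big\|\int F(x)\,(O-O')(dx)\Big\|_1 .
\]
\end{lemma}
\dproof
For $r\in[0,1]$ let $\pi_r$ be the law attached to $r(m,O)+(1-r)(m',O')$. Its Gaussian part has variance at least $\sigma^2/A$, so $\pi_r=g*\rho_r$ for a probability measure $\rho_r$. Put $f=-(m-m')g'+\int F\,d(O-O')$. By \eqref{pi}, $\frac{d}{dr}\widehat\pi_r=\widehat f\,\widehat\rho_r$. Hence $\pi-\pi'=f*\int_0^1\rho_r\,dr$, which has norm at most $\|f\|_1$.
\fproof

If $\nu=0$, then $F$ is quadratic and only $m$ and $O_2$ matter. In that case $d(\e)\le2$ and $H_p(\e)\le2\ell+O(1)$.

\section{Moments of the occupation measure}
We say that $\nu$ has an \emph{exponential moment} if $\int_{|\zeta|>1}e^{c|\zeta|}\nu(d\zeta)<\infty$ for some $c>0$. For such $\nu$ put
\[
a=\tfrac12\ \text{ if $\nu$ has bounded support},\qquad a=1\ \text{ otherwise}.
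\]
We first show that $\pi(m,O)$ determines many moments of $O$ accurately. We then show that these moments are unlikely to lie in any given small box.

We need a bound for polynomials. Let $P$ have degree at most $N$, with $|P|\le1$ on $[-1,1]$. By Bernstein's inequality, $|P|\le\rho^N$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\rho$. Therefore
\begin{equation}\label{bern}
|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^N\le e^{N|z|},\qquad|P^{(j)}(0)|\le(eN)^j .
\end{equation}
The last bound is Cauchy's estimate on the circle $|z|=j/N$.

\begin{lemma}\label{mom}
Let $\nu$ have an exponential moment. If two pairs in $\KK_A$ satisfy $\|\pi-\pi'\|\le2\e$, then
\[
|c_j|\,|O_j-O_j'|\le\exp\big(-\ell+aj\log\ell+o(\ell)\big),\qquad2\le j\le3\ell/\log\ell ,
\]
where $o(\ell)$ is uniform in $j$ and in the pairs.
\end{lemma}
\dproof
Define
\begin{equation}\label{D}
D(y)=-iy(m-m')-\int\psi(xy)\,(O-O')(dx),
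\end{equation}
so that $e^D=\widehat\pi/\widehat{\pi'}$. The function $D$ is analytic near $0$, and $D^{(j)}(0)=(-i)^jc_j(O_j-O_j')$ for $j\ge2$. Let $P$ be its Taylor polynomial of degree $N=\lceil\ell\rceil$.

If $\nu$ has bounded support, then $D$ is entire with $|D^{(j)}(0)|\le C^j$, and we take $R=\sqrt\ell/\log\ell$. Otherwise $|D^{(j)}(0)|\le C^jj!$, and we take for $R$ a small constant. In both cases, summing the tail of the Taylor series gives $|D-P|\le\e$ on $[-R,R]$ for small $\e$.

Since $|\widehat{\pi'}(y)|\ge e^{-Cy^2}$, on $[-R,R]$ we have
\begin{equation}\label{eD}
|e^{D}-1|\le2\e e^{CR^2}.
\end{equation}
The right side is $e^{-\ell+o(\ell)}$. As $D$ is continuous and $D(0)=0$, it is the principal logarithm of $e^D$ on this interval. So $|D|$, and hence $|P|$, is at most $e^{-\ell+o(\ell)}$ there. By \eqref{bern},
\begin{equation}\label{coef}
|c_j|\,|O_j-O_j'|=|P^{(j)}(0)|\le(eN/R)^j\sup_{[-R,R]}|P|,\qquad 2\le j\le N .
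\end{equation}
Finally, $\log(eN/R)=a\log\ell+O(\log\log\ell)$, and $j\log\log\ell=o(\ell)$ in the stated range.
\fproof

To use this lemma we need many $c_j$ that are not too small.

\begin{lemma}\label{odd}
Let $\nu\ne0$ have an exponential moment. There is $C$ such that
\[
S_n=\{j:\ 2\le j\le n,\ |c_j|\ge e^{-Cn}\}
\]
contains every even $j\in[2,n]$. If $\nu$ has bounded support and is not symmetric, then $C$ can be chosen so that $|S_n|=n-o(n)$.
\end{lemma}
The proof is in the Appendix. The next lemma is the probabilistic part of the argument.

\begin{lemma}{(Joint density of the moments)}\label{dens}\\
Let $O=O^W$. For every $\eta>0$ there are an event $E$ with $\PP(E)\ge1-\eta$ and a constant $C$ such that, for all $n\ge1$ and all Borel sets $V\subset\RR^n$,
\[
\PP\big(E\cap\{(O_1,\dots,O_n)\in V\}\big)\le e^{Cn^2}\,\mathrm{vol}(V).
\]
\end{lemma}
\dproof
Let $E$ be the event that, on $[0,T]$,
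\[
|W|\le A,\quad|Y|\le A,\quad|Y(s)-Y(s')|\le A|s-s'|^{1/3},\quad\max Y-\min Y\ge1/A .
\]
For large $A$ we have $\PP(E)\ge1-\eta$. Put $\delta=1/(4An)$. Divide $[0,T]$ into $N\le Cn^3$ intervals of equal length $h$, with $Ah^{1/3}\le\delta/2$.

On $E$ there is an integer $b$ with $|b|\le Cn$ such that the range of $Y$ contains the cells
\[
Q_i=[(b+2i-1)\delta,(b+2i)\delta],\qquad i=1,\dots,n .
\]
If $Y$ visits the midpoint of $Q_i$ during one of the $N$ intervals, it stays in $Q_i$ throughout that interval. So $E$ is covered by at most $CnN^n\le e^{Cn^2}$ events of the form
\[
E'=\{Y(s)\in Q_i\text{ and }|W(s)|\le A\text{ for all }s\in J_i,\ i=1,\dots,n\},
\]
where $b$ and the distinct intervals $J_1,\dots,J_n$ of the partition are deterministic. It suffices to prove the estimate for each $E'$.

Let $e_i$ be the symmetric tent function on $J_i$ with height $\sqrt h/2$. These functions are orthonormal in the Cameron-Martin space. Hence $W=W^0+\sum_i\xi_ie_i$, where $\xi$ is a standard Gaussian vector independent of $W^0$. Fix $W^0$. Since $G$ is increasing in $u$, the event $E'$ says that $\xi$ belongs to a product of intervals $\Pi$.

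The moment vector has the form $\Phi(\xi)=\Phi_0+\sum_i\Phi_i(\xi_i)$, with
\[
\Phi_i'(\xi_i)=\int_{J_i}\big(jY(s)^{j-1}\big)_{j=1}^n\,G_u(s,W(s))\,e_i(s)\,ds .
\]
By multilinearity and Vandermonde's formula, for $\xi\in\Pi$,
\begin{align*}
\det\Phi'(\xi)&=n!\int_{J_1\times\dots\times J_n}\prod_{i<i'}\big(Y(s_{i'})-Y(s_i)\big)\prod_iG_u(s_i,W(s_i))e_i(s_i)\,ds\\
&\ge(ch^{3/2})^n\prod_{i=1}^{n-1}i!\,\delta^i\ \ge\ e^{-Cn^2}.
\end{align*}
Here we used $Y(s_{i'})-Y(s_i)\ge(i'-i)\delta$ and $i!\,\delta^i\ge e^{-1/\delta}$.

The map $\Phi$ is also injective on $\Pi$. Indeed, $\Phi(\xi)-\Phi(\xi')$ is a matrix applied to $\xi-\xi'$, and column $i$ of this matrix is the average of $\Phi_i'$ between $\xi_i'$ and $\xi_i$. Its determinant is therefore an average of values of $\det\Phi'$ on $\Pi$, and is positive. The Gaussian density is at most $1$, so a change of variables gives
\[
\PP\big(\xi\in\Pi,\ \Phi(\xi)\in V\,|\,W^0\big)\le e^{Cn^2}\mathrm{vol}(V).
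\]
Integrating over $W^0$ completes the proof.
\fproof

\section{The size of the conditional law (I): Light tails}

\begin{theorem}{(Memory and dimension)}\label{T1}\\
Consider \eqref{state} with $\nu\neq0$, and let $p\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose $\nu$ has bounded support. Put $\kappa=\frac12$ if $\nu$ is symmetric and $\kappa=1$ if not. Then
\[
H_p(\e)=(\kappa+o(1))\frac{\ell^2}{\log\ell},\qquad d(\e)=(2\kappa+o(1))\frac{\ell}{\log\ell}.
\]
\item[(ii)] If $\nu$ only has an exponential moment, both formulas hold as lower bounds with $\kappa=\frac14$.
\end{itemize}
\end{theorem}
\dproof
\emph{Step 1: Lower bound for the memory.}
Choose $A$ and an event $E$ with $\PP(E)\ge1-p/2$, such that Lemma \ref{dens} holds for $E$ and the pair of $W$ lies in $\KK_A$ on $E$. Let $n=\lfloor\ell/(a\log\ell)\rfloor$, and let $\lambda$ be any probability measure.

Any two outcomes in $E\cap\{\|\mu_T-\lambda\|\le\e\}$ satisfy the hypothesis of Lemma \ref{mom}. So on this event $(O_1,\dots,O_n)$ lies in a deterministic box. Its side number $j$ has length at most $\exp(-\ell+aj\log\ell+o(\ell))$ if $j\in S_n$, and at most $2TA^n$ otherwise. Since $n=o(\ell)$, Lemma \ref{dens} gives
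\[
\log\PP\big(E\cap\{\|\mu_T-\lambda\|\le\e\}\big)\le-\sum_{j\in S_n}(\ell-aj\log\ell)+o(n\ell),
\]
uniformly in $\lambda$. The terms lie in $[0,\ell]$. Their sum over all $j\le n$ is $(\frac12+o(1))n\ell$, and over even $j\le n$ it is $(\frac14+o(1))n\ell$. By Lemma \ref{odd}, the sum over $S_n$ is at least $(\kappa+o(1))\ell^2/\log\ell$ in each of the three cases. Balls that cover probability $p$ cover probability at least $p/2$ inside $E$. This gives the lower bound for $H_p$.

\emph{Step 2: Lower bound for the dimension.}
As in \cite{DHM}, we use the Borsuk-Ulam theorem. Since $\WW$ is open, it contains a path $w_0$ such that $Y^{w_0}$ is strictly increasing on some interval $J=[s_0,s_1]\subset(0,T)$. Put $I=Y^{w_0}(J)$. Shrink $J$ so that, whenever $Y^{w_0}$ is replaced on $J$ by an increasing homeomorphism $J\to I$, the result is $Y^w$ for some $w\in\WW$. This is possible because $\Gamma$ has open range and a continuous inverse.

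Let $P$ be a real polynomial with $\int_IP\,dx=0$ and $\sup_I|P|\le\frac12$. Define such a homeomorphism $y_P$ by
\[
\frac{|J|}{|I|}\int_{\min I}^{y_P(s)}(1+P(x))\,dx=s-s_0 ,
\]
and let $w_P\in\WW$ be the resulting path. It depends continuously on $P$, and
\[
O^{w_P}-O^{w_{-P}}=\frac{2|J|}{|I|}\,P(x)\mathbf 1_I(x)\,dx .
\]
Fix $\eta\in(0,1)$ and put $n=\lfloor(1-\eta)\ell/(a\log\ell)\rfloor$. The polynomials of degree at most $n$ with $\int_Ix^jP\,dx=0$ for all $j\in\{0,\dots,n\}\setminus S_n$ form a space of dimension $|S_n|$.

Suppose that $d(\e)<|S_n|$. By the Borsuk-Ulam theorem this space contains $P$ with $\sup_I|P|=\frac12$ and $\Xi(w_P)=\Xi(w_{-P})$. Then $\|\mu^{w_P}-\mu^{w_{-P}}\|\le2\e$. Lemma \ref{mom} and the choice of the space give
\[
\Big|\int_Ix^jP\,dx\Big|\le e^{-\eta\ell+o(\ell)},\qquad0\le j\le n .
\]
By \eqref{bern}, rescaled to $I$, the coefficients of $P$ are at most $e^{Cn}$. Hence $\int_IP^2dx\le e^{-\eta\ell+o(\ell)}$. But Markov's inequality $\sup_I|P'|\le Cn^2\sup_I|P|$ implies $\int_IP^2dx\ge c/n^2$. This is a contradiction for small $\e$. Thus
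\[
d(\e)\ge|S_n|\ge\big(2\kappa(1-\eta)+o(1)\big)\ell/\log\ell ,
\]
and $\eta$ is arbitrary.

\emph{Step 3: Upper bounds.}
Let $\nu$ have bounded support and put $\mathcal J=\{j\ge2:c_j\ne0\}$. If $\nu$ is symmetric, $\mathcal J$ contains only even integers. The Cauchy-Schwarz inequality and the norms of the Hermite polynomials give $\|g^{(j)}\|_1\le(\sqrt A/\sigma)^j\sqrt{j!}$. Comparing Fourier transforms, we find $F(x)=\sum_{j\ge2}c_j(-x)^jg^{(j)}/j!$ in $L^1$. Lemma \ref{stab} then yields
\begin{equation}\label{up}
\|\pi-\pi'\|\le C_1|m-m'|+\sum_{j\in\mathcal J}\frac{C_1^j}{\sqrt{j!}}|O_j-O_j'|\qquad\text{on }\KK_A
\end{equation}
for some $C_1$. Fix $\eta\in(0,1)$ and let $n=\lfloor(2+\eta)\ell/\log\ell\rfloor$. Uniformly in $j\le n$ we have $\log j!=j\log\ell+o(\ell)$. As $|O_j|\le TA^j$, the terms with $j>n$ in \eqref{up} add up to at most $e^{-(1+\eta/2+o(1))\ell}\le\e/2$.

Take $\Xi(w)=\big(\Gamma(w(T)),(O^w_j)_{j\in\mathcal J,\,j\le n}\big)$, and let $\Theta$ select $\mu^w$ for one $w$ in each fibre of $\Xi$. Letting $\eta\to0$ gives the upper bound for $d(\e)$.

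For the memory, choose $A$ so that the pair of $W$ lies in $\KK_A$ with probability at least $p$. Round $m$ with mesh $\e/(2nC_1)$, and round $O_j$ with mesh $\e\sqrt{j!}/(2nC_1^j)$ for $j\in\mathcal J$, $j\le n$. By \eqref{up}, pairs with the same rounded values have laws within $\e$ of each other. The logarithm of the number of possible values is at most
\[
\sum_{j\in\mathcal J,\ j\le n}\big(\ell-\tfrac12j\log\ell\big)^++o(n\ell)\le(\kappa+o(1))\frac{\ell^2}{\log\ell}.
\]
This completes the proof.
\fproof

\begin{remark}\label{rem}
\begin{itemize}
\item The optimal statistic can be computed recursively. The conditional cumulants $K_j(t)$ of $X(t)$, $j\ge2$, satisfy $K_j(T)=c_jO_j$ and
\[
dK_j(t)=\big(c_jM(t)^j-jk(t)K_j(t)\big)dt,\qquad K_j(0)=0 .
\]
So $(X,M,K_2,\dots,K_n)$ is a Markov process whenever $M$ is one.
\item Theorem \ref{T1} also holds for the Kolmogorov distance and for the Wasserstein distance $W_1$. Indeed, the laws attached to $\KK_A$ have uniformly exponential tails. If two of them are within $2\e$ in Kolmogorov distance, it follows that they are within $C\ell\e$ in $W_1$. Also $|\widehat\pi(y)-\widehat{\pi'}(y)|\le|y|W_1(\pi,\pi')$. So \eqref{eD} changes only by a factor $e^{o(\ell)}$, and the lower bounds persist. The upper bounds follow on replacing $\e$ by $\e/(C\ell)$ in Step 3.
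\end{itemize}
\end{remark}

\section{The size of the conditional law (II): Square integrable jumps}
A jump of size $R$ places a copy of $O$, dilated by $R$, in the tail of $\mu_T$. The Brownian part blurs this copy only at unit scale, so $O$ becomes visible at scale $1/R$. At that scale $O$ fluctuates by about $R^{-1/2}$ in total variation. If such jumps have rate $R^{-q}$, we expect a memory of order $R$ at accuracy $R^{-q-1/2}$. The next theorem confirms this.

\begin{theorem}{(The exponent $2/5$)}\label{T2}\\
Consider \eqref{state} and let $p\in(0,1)$.
\begin{itemize}
\item[(i)] If $q\ge2$ and $\nu(|\zeta|>R)=O(R^{-q})$ as $R\to\infty$, then $H_p(\e)=O(\e^{-2/(2q+1)})$.
\item[(ii)] If $q>2$ and $\nu=\sum_{r\ge0}2^{-qr}\delta_{2^r}$, then $H_p(\e)\asymp\e^{-2/(2q+1)}$.
\end{itemize}
In particular, $H_p(\e)=O(\e^{-2/5})$ whenever $\int\zeta^2\nu(d\zeta)<\infty$, and no smaller exponent holds for all such $\nu$.
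\end{theorem}

\noindent Proof of (i).\quad
Let $E$ be the event that $\sup|W|<A$ and the pair of $W$ lies in $\KK_A$. Choose $A$ with $\PP(E)>p$. Take an orthonormal basis of continuous, compactly supported Daubechies wavelets \cite{Da},
\[
\varphi(x-i),\qquad\omega_{ji}(x)=2^{j/2}\omega(2^jx-i),\qquad j\ge0,\ i\in\mathbb Z,
\]
where $\omega$ is orthogonal to all polynomials of degree less than an integer $n_0>q$. We keep only the basis functions whose support meets $[-A,A]$. There are $O(2^j)$ of them at level $j$.

The terms of \eqref{F} that are polynomial in $x$ are orthogonal to $\omega_{ji}$. Taylor's formula for $x\mapsto g(\cdot-x\zeta)$ therefore gives
\[
\Big\|\int F(x)\omega_{ji}(x)dx\Big\|_1\le C2^{-j/2}\int\min\big(1,|2^{-j}\zeta|^{n_0}\big)\nu(d\zeta)\le C2^{-j(q+1/2)} .
\]
The wavelet projections of the continuous map $F$ converge to it locally uniformly. So Lemma \ref{stab} implies that, on $\KK_A$,
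\begin{equation}\label{wav}
\|\pi-\pi'\|\le C|m-m'|+C\sum_i|\langle O-O',\varphi(\cdot-i)\rangle|+C\sum_{j,i}2^{-j(q+1/2)}|\langle O-O',\omega_{ji}\rangle| .
\end{equation}

We claim that
\begin{equation}\label{ito}
\EE\big[\mathbf 1_E|\langle O^W,\omega_{ji}\rangle|\big]\le C2^{-j}.
\end{equation}
Put $\delta=2^{-j}$. We can write $\omega(2^jx-i)=f''(x)$, where $f$ is supported in an interval $I$ of length $C\delta$, with $|f|\le C\delta^2$ and $|f'|\le C\delta$. Let $\tau$ be the minimum of $T$ and the exit time of $W$ from $(-A,A)$. It\^o's formula for $f(Y(s))/G_u(s,W(s))^2$ gives
\[
\tfrac12\int_0^\tau f''(Y)ds=O(\delta^2)+\int_0^\tau b_1ds+\int_0^\tau b_2dW,\qquad|b_1|,|b_2|\le C\delta\mathbf 1_I(Y).
\]
Since $\PP(|W(s)|\le A,\,Y(s)\in I)\le C\delta/\sqrt s$, we have $\EE\int_0^\tau\mathbf 1_I(Y)ds\le C\delta$. Thus the right side has expected modulus at most $C\delta^{3/2}$. As $\tau=T$ on $E$, this proves \eqref{ito}.

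Fix an integer $n\ge1$. For $j\le n$ put $\delta_j=2^{-j-(n-j)(q+3/2)}$ and $z_{ji}=\lfloor\langle O^W,\omega_{ji}\rangle/\delta_j\rfloor$. By \eqref{ito} and Jensen's inequality, $\EE[\mathbf 1_E\log(2+|z_{ji}|)]\le C(1+n-j)$. By Markov's inequality there is a subset of $E$ of probability at least $p$ on which
\[
\sum_{j\le n}\sum_i\log(2+|z_{ji}|)\le C2^n,\qquad\sum_{j>n}\sum_i2^{-j(q+1/2)}|\langle O^W,\omega_{ji}\rangle|\le C2^{-n(q+1/2)} .
\]
The vector $(z_{ji})$ has $O(2^n)$ entries, and $\sum_{z\in\mathbb Z}(2+|z|)^{-2}<\infty$. So the first inequality leaves at most $\exp(C2^n)$ possible vectors.

Round also $m$ and the finitely many bounded numbers $\langle O^W,\varphi(\cdot-i)\rangle$, with mesh $2^{-n(q+1/2)}$. This multiplies the count by at most $e^{Cn}$. By \eqref{wav}, two retained outcomes with the same rounded values have laws at distance at most
\[
C2^{-n(q+1/2)}+C\sum_{j\le n}2^j\delta_j2^{-j(q+1/2)}\le C2^{-n(q+1/2)} .
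\]
Taking the least $n$ that makes this at most $\e$ proves (i).
\fproof

\noindent Proof of (ii).\quad
The upper bound follows from (i). We prove the lower bound.

\emph{Step 1: Linearisation.}
Let $\Lambda_O$ be the image of $O\otimes\nu$ under $(x,\zeta)\mapsto x\zeta$. It has finite mass $T\nu(\RR)$. The exponent in \eqref{pi} is $\widehat\Lambda_O(y)$ plus a polynomial of degree two, whose coefficients are bounded on $\KK_A$.

Let $\mathfrak A$ be the Banach algebra of restrictions to $[-1,1]$ of Fourier transforms of finite complex measures, with the quotient norm. It contains the polynomials, so the exponent in \eqref{pi} is bounded in $\mathfrak A$ on $\KK_A$. Hence so is $1/\widehat{\pi'}$.

Suppose two pairs in $\KK_A$ satisfy $\|\pi-\pi'\|\le2\e$, and let $D$ be as in \eqref{D}. Then $\|e^D-1\|_{\mathfrak A}\le C\e$. For small $\e$, the logarithmic series gives a continuous logarithm of $e^D$ which vanishes at $0$ and has norm at most $C\e$. This logarithm must be $D$.

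Fix a real Schwartz function $\chi\ne0$ with $\widehat\chi$ supported in $[-1,1]$. The function with Fourier transform $\widehat\chi D$ has $L^1$ norm at most $C\e$. It equals $\chi*(\Lambda_O-\Lambda_{O'})$ plus a combination of $\chi'$ and $\chi''$ with bounded coefficients. Writing $|f|_R=\int_{|z|\ge R/(2A)}|f(z)|dz$ for $R\ge1$, we conclude that
\begin{equation}\label{lin}
|\chi*(\Lambda_O-\Lambda_{O'})|_R\le C\e+CR^{-q-1}.
\end{equation}

\emph{Step 2: Random signs.}
Let $R$ be a large power of $2$. Put $N=\lceil KR^2\rceil$ and $h=T/N$, where $K\ge1$ is fixed in Step 3. Let $s_i=ih$ and $J_i=[s_i,s_{i+1}]$ for $0\le i<N$. We realise Brownian motion as
\[
W=W^0+\sum_i\xi_i\beta_i .
\]
Here $W^0$ is the linear interpolation of $W$ at the points $s_i$, the $\beta_i$ are Brownian bridges on $J_i$, and the $\xi_i$ are fair signs, all independent. Let $\mathcal G$ be generated by $W^0$ and the bridges. The values $y_i=Y(s_i)$ are $\mathcal G$-measurable. Call $i$ \emph{good} if
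\[
|y_i|\ge1/A,\qquad|W(s_{i+1})-W(s_i)|+\sup|\beta_i|\le A\sqrt h,\qquad\Big|\int_{J_i}\beta_i\,ds\Big|\ge h^{3/2}/A .
\]
Fix a compact interval $I_0$ of positive length on which $\chi'\ne0$. Let $n(z)$ be the number of good $i$ with $z\in Ry_i+I_0$. Let $E_R\in\mathcal G$ be the event that
\begin{equation}\label{ER}
\sup|W^0|+\max_i\sup|\beta_i|\le A,\qquad\#\{\text{good }i\}\ge N/2,\qquad\int n(z)^2dz\le C_2N^2/R .
\end{equation}

We can choose $A$ and $C_2$, independently of $K$, so that for large $R$ the event
\[
E_R'=E_R\cap\{\text{the pair of $W$ lies in }\KK_A\}
\]
has probability at least $1-p/2$. For the first condition in \eqref{ER}, note that its left side is at most $3\sup|W|$. For the second, the expected proportion of indices that are not good is small when $A$ and $N$ are large. This follows from Brownian scaling and the fact that $Y(s)$ has no atom for $s>0$. For the third, if $i<i'$, then
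\[
\PP\big(|W(s_{i'})|\le A,\ |y_i-y_{i'}|\le|I_0|/R\big)\le\frac{C}{R\sqrt{(i'-i)h}} .
\]
Summing over pairs of indices, the expectation of $\int n^2dz$ on the event given by the first condition is at most $CN^2/R$. Markov's inequality then provides $C_2$.

\emph{Step 3: A small ball estimate.}
With $Y^\pm(s)=G(s,W^0(s)\pm\beta_i(s))$ on $J_i$, we have $\chi*\Lambda_{O^W}=f_0+\sum_i\xi_iv_i$, where $f_0$ is $\mathcal G$-measurable and
\[
v_i(z)=\frac12\sum_{r\ge0}2^{-qr}\int_{J_i}\big\{\chi(z-2^rY^+(s))-\chi(z-2^rY^-(s))\big\}ds .
\]
We work on $E_R$, where $Y^\pm$ are bounded. For small $c$, the terms with $2^r\le cR$ contribute $O(hR^{-q-1})$ to $|v_i|_R$, because $\chi$ decays rapidly. The remaining weights add up to $O(R^{-q})$. Hence
\begin{equation}\label{vup}
|v_i|_R\le ChR^{-q}.
\end{equation}

Now let $i$ be good and $z\in Ry_i+I_0$. For large $R$ we have $|z|\ge R/(2A)$, and $|z-2^rY^\pm(s)|\ge R/(4A)$ on $J_i$ whenever $2^r\ne R$. For the remaining term, Taylor's formula gives
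\[
\tfrac12\big\{\chi(z-RY^+(s))-\chi(z-RY^-(s))\big\}=-R\chi'(z-Ry_i)G_u(s_i,W(s_i))\beta_i(s)+O(R^2h).
\]
Therefore
\[
|v_i(z)|\ge R^{-q}\big(cRh^{3/2}-CR^2h^2\big)-ChR^{-q-1},
\]
with $c,C$ independent of $K$. Fix $K$ so large that $CR\sqrt h\le c/2$. From now on constants may depend on $K$. Then $h\asymp R^{-2}$, and $|v_i(z)|\ge chR^{-q}$ for large $R$.

Let $f\in L^1(\RR)$ be deterministic and put $\Psi=|\chi*\Lambda_{O^W}-f|_R$. The symmetry of the signs, the triangle inequality and Khintchine's inequality give
\[
\EE[\Psi|\mathcal G]\ge\EE\Big[\Big|\sum_i\xi_iv_i\Big|_R\,\Big|\,\mathcal G\Big]\ge c\,\Big|\Big(\sum_iv_i^2\Big)^{1/2}\Big|_R\ge chR^{-q}\int\sqrt{n(z)}\,dz .
\]
By H\"older's inequality and \eqref{ER}, $\int\sqrt n\ge(\int n)^{3/2}(\int n^2)^{-1/2}\ge c\sqrt{NR}$. So on $E_R$ we have $\EE[\Psi|\mathcal G]\ge2\eta R^{-q-1/2}$, for some $\eta>0$ independent of $f$ and $R$.

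Changing $\xi_i$ changes $\Psi$ by at most $2|v_i|_R$, and $\sum_i|v_i|_R^2\le CR^{-2q-2}$ by \eqref{vup}. The bounded differences inequality \cite{Mc} bounds the conditional probability of a downward deviation $t$ by $\exp(-t^2/(2\sum_i|v_i|_R^2))$. It follows that
\begin{equation}\label{ball}
\PP\big(E_R\cap\{\Psi\le\eta R^{-q-1/2}\}\big)\le e^{-cR}.
\end{equation}

\emph{Step 4: Conclusion.}
For small $\e$, choose a power of two $R\asymp\e^{-2/(2q+1)}$ for which the right side of \eqref{lin} is at most $\eta R^{-q-1/2}$. Let $\lambda$ be a probability measure. If $E_R'\cap\{\|\mu_T-\lambda\|\le\e\}$ is nonempty, pick one outcome in it, with occupation measure $O'$, and take $f=\chi*\Lambda_{O'}$. By \eqref{lin} and \eqref{ball}, the event has probability at most $e^{-cR}$. Hence $H_p(\e)\ge cR+\log(p/2)$.

The last assertion of the theorem follows from (i) with $q=2$, and from (ii) as $q\downarrow2$.
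\fproof

\section{Examples}
\subsection{The linear-quadratic system}
Write $M(t)=\EE[X(t)|\mathcal F^{(1)}_t]$. The system in Section 6.1 of \cite{AO} is
\[
dX(t)=u(t)dt+\theta\,dB_1(t)+\sigma M(t)dB_2(t)+\int_\RR\gamma_0(\zeta)M(t)\widetilde N(dt,d\zeta),\qquad X(0)=x,
\]
with $\theta,\sigma>0$. We take $\gamma_0\in L^2(\nu)$. Replacing $\nu$ by its image under $\gamma_0$, restricted to $\RR\setminus\{0\}$, we may assume $\gamma_0(\zeta)=\zeta$.

Let $u=-k(t)X+\bar k(t)M$ with continuous $k,\bar k$. The feedback proposed in \cite{AO} has this form, and we make no use of optimality. Then \eqref{state} holds with $\Gamma(v)=x+\theta v$ and $\alpha=(\bar k-k)M/\theta$. For instance, Poisson jumps of one size, at any positive rate, raise the dimension from at most $2$ to $(2+o(1))\ell/\log\ell$.

The quadratic reward of \cite{AO} does not require the whole law. A single bounded reward can require it. Take as terminal reward the rank $\mu((-\infty,x])$ of an agent at $x$, and let the jumps be bounded and nonzero. Suppose $\Xi:\WW\to\RR^d$ is continuous and some function $\phi$ satisfies
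\[
\big|\mu^w((-\infty,x])-\phi(x,\Xi(w))\big|\le\e\qquad\text{for all }x\in\RR,\ w\in\WW .
\]
Then paths with the same value of $\Xi$ have laws within $2\e$ in Kolmogorov distance. Step 2 of the proof of Theorem \ref{T1} and Remark \ref{rem} give $d\ge(2\kappa+o(1))\ell/\log\ell$. So a reduced HJB equation needs this many variables merely to express its terminal condition to uniform accuracy $\e$.

\subsection{The consumption system}
The cash flow in Section 6.2 of \cite{AO}, with time-independent private noise coefficients, is
\[
dX(t)=M(t)\big\{(\rho(t)-c(t))dt+\theta\,dB_1(t)+dZ(t)\big\},\qquad X(0)=x .
\]
Let $x,\theta>0$, and let $\rho$ and $c$ be bounded and $\mathcal F_t^{(1)}$-progressive. This includes the deterministic consumption rate found in \cite{AO}. Then \eqref{state} holds with $k=0$, $\Gamma(v)=xe^{\theta v}$ and $\alpha=(\rho-c-\theta^2/2)/\theta$. Theorems \ref{T1} and \ref{T2} apply unchanged.

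\subsection{Gaussian jumps}
\begin{theorem}\label{T3}
Consider \eqref{state}, where $\nu$ is a positive multiple of a nondegenerate normal law. Then $H_p(\e)\asymp\ell^2$ for every $p\in(0,1)$, and $d(\e)\asymp\ell$.
\end{theorem}
\dproof
For complex $x$ we have $\|g(\cdot-x\zeta)\|_1=\exp\big(A\zeta^2(\mathrm{Im}\,x)^2/(2\sigma^2)\big)$. So $F$ extends to a holomorphic $L^1$-valued function on a strip around $\RR$. Its Chebyshev series on $[-A,A]$, cut at degree $n$, has error at most $Ce^{-cn}$ and monomial coefficients of norm at most $e^{Cn}$. By Lemma \ref{stab}, it is enough to know $m$ and $O(\ell)$ moments of $O$, each to accuracy $e^{-C\ell}$. This gives both upper bounds.

For the lower bounds, note that $|c_j|\le(Cj)^{j/2}$ for all $j\geq 2$, and $c_j\ge(cj)^{j/2}$ for even $j$. In the proof of Lemma \ref{mom} take $R=\eta\sqrt\ell$ with $\eta$ small. The Taylor remainder is again at most $\e$, and \eqref{eD} gives $|P|\le\e^{1/2}$ on $[-R,R]$. By \eqref{coef},
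\[
|O_j-O_j'|\le\e^{1/2}(C\ell/j)^{j/2}\le\e^{1/4}\qquad\text{for even }j\in[2,n],\quad n=\lfloor\eta'\ell\rfloor ,
\]
if $\eta'$ is small. Repeat Steps 1 and 2 of the proof of Theorem \ref{T1}, with these even indices in place of $S_n$. In Step 1 each ball has probability at most $e^{Cn^2}\e^{\lfloor n/2\rfloor/4}$ inside $E$, which is at most $e^{-c\ell^2}$ for small $\eta'$. In Step 2 we reach $c/n^2\le e^{Cn}\e^{1/4}$, which is false for small $\eta'$ and $\e$. Hence $H_p(\e)\ge c\ell^2$ and $d(\e)\ge\lfloor n/2\rfloor$.
\fproof

\section{Summary}
\begin{itemize}
\item For the linear system \eqref{state} with $\sigma>0$, the memory needed for the conditional law is at most $2\ell+O(1)$ without jumps, $(\kappa+o(1))\ell^2/\log\ell$ with bounded jumps, and of order $\ell^2$ with Gaussian jumps.
\item With bounded jumps, no continuous statistic of the common noise needs asymptotically fewer coordinates than the conditional cumulants.
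\item With square integrable jumps the memory is $O(\e^{-2/5})$, and this exponent is optimal for the class.
\item We have not treated states in $\RR^d$ with $d\ge2$, or feedbacks that are nonlinear in $X(t)$. We also give no general lower bound for L\'evy measures without an exponential moment.
\end{itemize}

\section{Appendix: Proof of Lemma \ref{odd}}
Choose $r>0$ with $\nu(|\zeta|>r)>0$. For even $j$ we have $c_j\ge r^j\nu(|\zeta|>r)$, which proves the first claim.

Now let $\nu$ be supported in $[-r_0,r_0]$ and differ from its reflection $\check\nu$. We use a Blaschke product, as in the classical proof of M\"untz's theorem. Define
\[
f(z)=\int_{(0,r_0]}(\zeta/r_0)^z\,\zeta^2(\nu-\check\nu)(d\zeta),\qquad\mathrm{Re}\,z\ge0 .
\]
Then $c_{j+2}=r_0^jf(j)$ for odd $j$. The function $f$ is bounded, continuous, and holomorphic in the open half-plane. It is not identically zero, since on the imaginary axis it is the Fourier transform of a nonzero finite measure.

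Let $K=\sup|f|$, and let $\tau\ge0$ be the largest number such that $|f(z)|\le Ke^{-\tau\mathrm{Re}\,z}$ on the half-plane. Put $\phi(z)=e^{\tau z}f(z)/K$, so that $|\phi|\le1$. It suffices to show that
\[
\mathcal B_n=\{j\in\{1,\dots,n\}:\ |\phi(j)|\le10^{-n}\}
\]
has $o(n)$ elements.

Suppose that $|\mathcal B_n|\ge\delta n$ along a subsequence, for some $\delta>0$. Put $b(z)=\prod_{j\in\mathcal B_n}\frac{z-j}{z+j}$. Then $|b|=1$ on the imaginary axis and $b\to1$ at infinity. Fix a non-integer $z$ with $\mathrm{Re}\,z>0$, and integrate
\[
\frac{\phi(v)}{b(v)(v-z)(v+\bar z)}
\]
around large half-discs in the right half-plane. The contribution of the imaginary axis, divided by $2\pi$, has modulus at most $1/(2\,\mathrm{Re}\,z)$. The residue theorem gives
\begin{equation}\label{res}
|\phi(z)|\le|b(z)|\Big(1+C_z\sum_{j\in\mathcal B_n}\frac{|\phi(j)|}{|b'(j)|}\Big),
\end{equation}
where $C_z$ depends only on $z$. Inserting the missing factors with indices up to $n$ can only decrease $|b'(j)|$. By the multinomial theorem, it follows that
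\[
|b'(j)|\ge\frac{(j-1)!\,(n-j)!\,j!}{(n+j)!}\ge\frac{9^{-n}}{n}.
\]
So the sum in \eqref{res} tends to $0$.

Next, $|z-j|^2/|z+j|^2=1-4j\,\mathrm{Re}\,z/|z+j|^2$. For large $n$, the minimum of $j/(j+|z|)^2$ over $1\le j\le n$ is attained at $j=n$. Hence
\[
|b(z)|\le\exp\Big(-2\,\mathrm{Re}\,z\,\frac{\delta n^2}{(n+|z|)^2}\Big).
\]
Letting $n\to\infty$ in \eqref{res} gives $|\phi(z)|\le e^{-2\delta\,\mathrm{Re}\,z}$. By continuity this holds on the whole half-plane, which contradicts the maximality of $\tau$.
\fproof

\end{document}
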